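\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage{times,amsmath,amssymb,amsthm,mathtools,enumerate,cite,microtype}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\calE}{\mathcal E}
\newcommand{\calI}{\mathcal I}
\newcommand{\calK}{\mathcal K}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\calV}{\mathcal V}
\newcommand{\mm}{\mathfrak m}
\newcommand{\Fu}{F_{\mathrm u}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inter}{\operatorname{int}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\title[Feedback representation of energy-optimal controls]{Feedback representation of energy-optimal controls under compact convex control constraints}
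\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Damping an adaptive structure with minimal energy supply is a singular optimal control problem. Known formulas express its optimal control by state and adjoint on singular arcs, for box constraints and under a regularity condition. We consider all finite-dimensional linear port-Hamiltonian systems, positive semidefinite state weights and compact convex control sets. We show that a single Borel function of state and adjoint yields the control of every solution of the optimality system at almost every time, up to a subspace $\calN$ computed from the system matrices and the weight. If the origin is interior to the control set, this subspace cannot be reduced, so that $\calN=\{0\}$ is necessary and sufficient for a feedback representation. For semialgebraic control sets the feedback can be chosen piecewise analytic. Under a first-order nondegeneracy condition we derive an explicit formula, which contains a curvature term of the control set. Last, we show that with three or more inputs and a suitable control set, the control can be singular on a set of positive measure that contains no arc.
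\end{abstract}

\maketitle

\section{Introduction}
\noindent Adaptive structures use actuators instead of additional material to keep displacements and vibrations small. Their finite element models are linear port-Hamiltonian systems \cite{WarsBoeh21}, for which the product of input and output is the power delivered by the actuators. Schaller, Zeller, B\"ohm, Sawodny, Tar\'in and Worthmann \cite{Source} proposed to damp such structures by minimizing the supplied energy plus a quadratic state cost, over controls in a compact convex set $\U$. This cost is linear in the control. Hence, the maximum principle only locates the control in a face of $\U$, and one has to ask whether state and adjoint determine it within that face.

The main result of \cite{Source}, Theorem~3.4 there, extends \cite[Theorem~8]{SchaPhil21} and gives a positive answer under the condition
\begin{equation}\label{eq:old}
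\im B\cap\ker RQ\cap\ker W=\{0\}
\end{equation}
on the input matrix $B$, the dissipation matrix $RQ$ and the state weight $W$. It concerns singular arcs, i.e., intervals on which a fixed set of components of the switching function vanishes. It tacitly uses that $B$ is injective and that the constraints act componentwise. For $W=0$, Faulwasser et al.\ \cite{FaulKirch23} weakened \eqref{eq:old} to regularity of the optimality pencil, again on arcs with a fixed set of active box constraints. Aronna and Mehrmann \cite{AronMehr24} obtained feedback formulas on such arcs for more general costs and for nonlinear systems. They pose as an open problem to find necessary and sufficient conditions for the existence of a feedback when the Legendre--Clebsch matrix is only semidefinite \cite[Section~4]{AronMehr24}.

All these results differentiate a fixed equation on an interval. If the actuator limits are coupled, so that $\U$ is a general convex set, this is no longer possible. The relevant face of $\U$ moves with time, it need not do so smoothly, and the times at which it is not a point may form a Cantor set of positive measure.

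We make three contributions. First, for every linear port-Hamiltonian system, every $W\geq0$ and every compact convex $\U$, we prove that the control is a Borel function of the current state and adjoint, almost everywhere and modulo an explicit subspace $\calN$ (Theorem~\ref{thm:main}). Neither \eqref{eq:old} nor any arc structure is assumed. If $0\in\inter\U$, no smaller subspace will do. For linear systems with the cost of \cite{Source} and such $\U$, this answers the question of \cite{AronMehr24}, with feedback understood as in Definition~\ref{def:det}. Second, under \eqref{eq:old} and for injective $B$, we extend the formula of \cite{Source} to every compact convex $\U$, where a curvature term appears (Theorem~\ref{thm:formula}). Third, we show by example that Borel regularity of the feedback cannot in general be improved to piecewise continuity (Proposition~\ref{prop:rough}).

The condition $\calN=\{0\}$ itself is classical. It is left invertibility \cite{TrenStoo01}, and for $W=0$ it is the pencil regularity of \cite{FaulKirch23}. What is new is that it suffices at almost all times and for all compact convex control sets. Our proof counts solutions. The solutions of the optimality system form, modulo a subspace, a family of finite box dimension, whereas the absence of a feedback would let us splice together families of arbitrarily large dimension. This is related in spirit to \cite{DzedGelm93}, where inclusions with a regular, genuinely set-valued right-hand side are shown to have infinite-dimensional solution sets, and to the weak tangent fields of \cite{AlbeCsor05}. We do not use these results, and our right-hand side is only upper semicontinuous.

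Section~\ref{sec:prelim} fixes the model and defines $\calN$. Section~\ref{sec:ocp} contains the feedback theorem, the explicit formula and a resulting state feedback. In Section~\ref{sec:structures}, we apply these results to mechanical structures, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Port-Hamiltonian systems and adaptive structures}
We consider
\begin{equation}\tag{pH}\label{eq:pH}
\dot x=Ax+Bu,\qquad y=B^\top Qx,\qquad A=(J-R)Q,
\end{equation}
where $J\in\R^{n\times n}$ is skew-symmetric, $R,Q\in\R^{n\times n}$ are symmetric positive semidefinite and $B\in\R^{n\times m}$. The energy $H(x)=\frac12x^\top Qx$ obeys
\begin{equation}\label{eq:balance}
\tfrac{\mathrm d}{\mathrm dt}H(x)=-x^\top QRQx+u^\top y.
\end{equation}
A structure $M\ddot q+D\dot q+Kq=\Fu u$ with symmetric matrices $M,K\succ0$ and $D\succeq0$ is of this form with
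\begin{equation}\label{eq:structure}
\begin{gathered}
x=\begin{pmatrix}M\dot q\\ q\end{pmatrix},\qquad
J=\begin{bmatrix}0&-I\\ I&0\end{bmatrix},\qquad
R=\begin{bmatrix}D&0\\0&0\end{bmatrix},\\
Q=\begin{bmatrix}M^{-1}&0\\0&K\end{bmatrix},\qquad
B=\begin{bmatrix}\Fu\\0\end{bmatrix}.
\end{gathered}
\end{equation}

Throughout, $W\in\R^{n\times n}$ is symmetric positive semidefinite and $\U\subset\R^m$ is nonempty, compact and convex. For $\sigma\in\R^m$, we write
\[
\mm(\sigma)=\min_{w\in\U}\sigma^\top w,\qquad \U(\sigma)=\{w\in\U:\sigma^\top w=\mm(\sigma)\}.
\]
The faces $\U(\sigma)$ are nonempty, compact and convex, and the map $\sigma\mapsto\U(\sigma)$ has a closed graph.

\subsection{Input directions hidden from the cost}\label{sub:N}
Let $S=2(QRQ+W)$, so that $\ker S=\ker RQ\cap\ker W$. As in geometric control theory \cite{TrenStoo01}, define
\[
\calV_0=\ker S,\qquad \calV_{k+1}=\{\xi\in\calV_k:A\xi\in\calV_k+\im B\},\qquad \calV=\calV_n .
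\]
The sequence decreases and is constant from the index $n$ on. Thus $A\calV\subset\calV+\im B$, and we fix a matrix $G$ with $(A+BG)\calV\subset\calV$. With the orthogonal projection $P$ onto $\calV^\perp$, we set
\[
\calN=\{w\in\R^m:Bw\in\calV\}=\ker PB .
\]
It is well known that $\calN=\{0\}$ if and only if the transfer matrix $S(\omega I-A)^{-1}B$ is injective for some, and then for all but finitely many, $\omega\in\mathbb C$ outside the spectrum of $A$ \cite[Chapter~8]{TrenStoo01}. For $W=0$, this is regularity of the optimality pencil \cite[Proposition~3.1]{FaulKirch23}. Since $\calV\subset\ker S$, condition \eqref{eq:old} and injectivity of $B$ imply $\calN=\{0\}$.

\section{Optimal control with minimal energy supply}\label{sec:ocp}

\subsection{The optimality system}
The problem of \cite{Source} reads
\begin{equation}\label{eq:ocp}
\min_{u\in L^1(0,T;\U)}\int_0^T x^\top Wx+u^\top y\,\mathrm dt\qquad\text{s.t. \eqref{eq:pH},}\quad x(0)=x^0 .
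\end{equation}
Its adjoint equation is $\dot\lambda=-QBu-2Wx-A^\top\lambda$. We replace $(x,\lambda)$ by the equivalent variables $z=(x,p)$ with $p=Qx+\lambda$. As $QA+A^\top Q=-2QRQ$, the optimality system becomes
\begin{equation}\label{eq:OS}
\dot x=Ax+Bu,\qquad \dot p=-Sx-A^\top p,\qquad u\in\U(s),\qquad s=B^\top p .
\end{equation}
We abbreviate the differential equations by $\dot z=\hat Az+\hat Bu$. An \emph{extremal} is a pair $(z,u)$ on an interval, with $z$ locally absolutely continuous and $u$ measurable, that satisfies \eqref{eq:OS} almost everywhere. No boundary conditions are imposed.

By \eqref{eq:balance}, the cost in \eqref{eq:ocp} equals
\begin{equation}\label{eq:cost}
H(x(T))-H(x^0)+\frac12\int_0^Tx^\top Sx\,\mathrm dt .
\end{equation}
This is a continuous convex function of $u\in L^2$ with gradient $B^\top p$, where $p$ solves the second equation in \eqref{eq:OS} with $p(T)=Qx(T)$. Hence optimal controls exist, and they are exactly the controls of extremals with $x(0)=x^0$ and $p(T)=Qx(T)$.

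Let $\calE$ be the set of all $z$ belonging to extremals on $\R$, equipped with locally uniform convergence, and let $\calE_\rho=\{z\in\calE:\|z(0)\|\leq\rho\}$. We will use three properties.
\begin{enumerate}[(E1)]
\item $\calE$ is invariant under time shifts. If $z,\tilde z\in\calE$ and $z(t)=\tilde z(0)$, the curve that equals $z$ up to time $t$ and $\tilde z(\cdot-t)$ afterwards lies in $\calE$.
\item Every extremal on a compact interval extends to $\R$.
\item Each $\calE_\rho$ is compact. On bounded intervals, its elements are uniformly bounded and uniformly Lipschitz.
\end{enumerate}
The first is clear. The other two are the standard existence and compactness theorems for differential inclusions whose right-hand side is upper semicontinuous, has nonempty compact convex values and grows at most linearly \cite[\S7]{Fili88}.

\begin{definition}\label{def:det}
Let $C\in\R^{k\times m}$. We say that $Cu$ is \emph{determined by state and adjoint} if there is a Borel map $\varphi:\R^{2n}\to\R^k$ such that every extremal satisfies $Cu(t)=\varphi(z(t))$ for almost every $t$.
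\end{definition}

Note that $\varphi$ only sees the current value of $z$, and that the same $\varphi$ has to serve for all horizons and boundary conditions.

\subsection{The control as a function of state and adjoint}
For $z=(x,p)$, we write $\pi z=Px$. We first bound the size of $\calE$, starting from the monotonicity of convex Hamiltonian systems, cf.\ \cite{Rock70b}.

\begin{proposition}\label{prop:packing}
Let $d=n2^{n+3}$. For all $\rho,\ell\geq1$ there is $c>0$ with the following property. If $0<\delta\leq1$ and any two distinct members $z,\tilde z$ of a subset of $\calE_\rho$ satisfy $\max_{[0,\ell]}\|\pi z-\pi\tilde z\|\geq\delta$, then this subset has at most $c\delta^{-d}$ elements.
\end{proposition}
\begin{proof}
The letter $c$ denotes constants that depend only on the data, $\rho$ and $\ell$. Let $z,\tilde z\in\calE_\rho$ have controls $u,\tilde u$, and put $(\xi,\eta)=z-\tilde z$. The inclusions in \eqref{eq:OS} give $(s-\tilde s)^\top(u-\tilde u)\leq0$, so that
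\begin{equation}\label{eq:mono}
\tfrac{\mathrm d}{\mathrm dt}\,\xi^\top\eta=(s-\tilde s)^\top(u-\tilde u)-\xi^\top S\xi\leq-\xi^\top S\xi .
\end{equation}
With $e=\|z(0)-\tilde z(0)\|+\|z(\ell)-\tilde z(\ell)\|$, it follows that $\int_0^\ell\xi^\top S\xi\,\mathrm dt\leq e^2$.

Set $\delta_k=\max_{[0,\ell]}\dist(\xi,\calV_k)$. By (E3), $e$ and all $\delta_k$ are at most $c$, and $\xi$ is $c$-Lipschitz. Hence $\dist(\xi,\calV_0)\geq\delta_0/2$ on a subinterval of length at least $\delta_0/c$. This gives $\delta_0^3\leq ce^2$, and thus $\delta_0\leq ce^{1/2}$.

Next, let $t\in[0,\ell]$ and $0<h\leq\frac12$, and choose a sign with $t\pm h\in[0,\ell]$. By the state equation, $\xi(t\pm h)-\xi(t)\mp hA\xi(t)$ has distance at most $ch^2$ from $\im B$. Therefore
\[
\dist(A\xi(t),\calV_k+\im B)\leq 2\delta_k/h+ch,
\]
and the infimum over $h$ is at most $c\sqrt{\delta_k}$. The seminorms $\dist(\cdot,\calV_{k+1})$ and $\dist(\cdot,\calV_k)+\dist(A\,\cdot,\calV_k+\im B)$ on $\R^n$ have the same kernel, so they are equivalent. We obtain $\delta_{k+1}\leq c\sqrt{\delta_k}$, and after $n$ steps
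\[
\max_{[0,\ell]}\|\pi z-\pi\tilde z\|=\delta_n\leq ce^{1/2^{n+1}}.
\]
For a subset as in the statement, the points $(z(0),z(\ell))$ thus lie in a fixed bounded subset of $\R^{4n}$ and have mutual distances at least $\delta^{2^{n+1}}/c$. There are at most $c\delta^{-4n2^{n+1}}$ such points.
\end{proof}

The next result is the core of the paper. Its proof uses only (E1), (E3) and the fact that the exponent $d$ does not depend on $\rho$ and $\ell$.

\begin{proposition}\label{prop:velocity}
There is a Borel map $f:\R^{2n}\to\R^n$ such that every $z\in\calE$ satisfies $\pi\dot z(t)=f(z(t))$ for almost every $t$.
\end{proposition}
\begin{proof}
Fix $\varepsilon\in(0,1]$. We say that $z\in\calE$ has \emph{slope $v$ on $[0,r]$} if
\[
\|\pi z(h)-\pi z(0)-hv\|\leq\varepsilon h\qquad\text{for all }h\in[0,r].
\]
Starting from $Z_0=\R^{2n}$, we define sets $Z_0\supset Z_1\supset\dots$ as follows. For $v\in\mathbb Q^n$, let $Z_j^v$ consist of all $\zeta\in Z_j$ for which there is a \emph{witness}, that is, some $z\in\calE$ such that
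\begin{itemize}
\item $z(0)=\zeta$ and $z$ has slope $v$ on $[0,r]$ for some $r>0$, and
\item the set $\{t\in[0,1]:z(t)\in Z_j\}$ has positive measure.
\end{itemize}
Then let
\[
Z_{j+1}=\bigcup\big\{Z_j^v\cap Z_j^{v'}:\ v,v'\in\mathbb Q^n,\ \|v-v'\|\geq6\varepsilon\big\}.
\]

\emph{Step 1: All these sets are $\sigma$-compact.} Suppose that $Z_j$ is the union of increasing compact sets $C_i$, $i\geq1$. Consider those $z\in\calE$ that start in $C_i$, have slope $v$ on $[0,1/i]$ and lie in $C_i$ on a subset of $[0,1]$ of measure at least $1/i$. These conditions are preserved under locally uniform limits, the last one by the reverse Fatou lemma. By (E3), such curves form a compact set, and so do their initial points. The union of these sets of initial points over $i$ is $Z_j^v$. Thus $Z_j^v$ and $Z_{j+1}$ are $\sigma$-compact.

\emph{Step 2: Many curves start in $Z_j^v$.} We prove the following claim by induction on $j$.
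\begin{quote}
For $\zeta\in Z_j^v$ there is $r\in(0,1]$ such that, for each $\delta\in(0,r]$, there are at least $r\delta^{-j}$ curves in $\calE$ that start in $\zeta$, have slope $v$ on $[0,r]$ and pairwise satisfy $\max_{[0,2j]}\|\pi z-\pi\tilde z\|\geq\varepsilon\delta$.
\end{quote}
The claim stays true when $r$ is decreased. For $j=0$, one witness suffices.

Assume the claim for $j$. Let $\zeta\in Z_{j+1}^v$, and let $z$ be a witness with slope $v$ on $[0,r_0]$. The set $E$ of all $t\in(0,1)$ such that $z(t)\in Z_{j+1}$ and $\dot z(t)$ exists has positive measure. For $t\in E$, the definition of $Z_{j+1}$ provides $v_t\in\mathbb Q^n$ with
\[
z(t)\in Z_j^{v_t},\qquad \|v_t-\pi\dot z(t)\|\geq3\varepsilon .
\]
Choose $0<r_t\leq\min\{t,r_0\}$ such that the claim holds for $z(t)\in Z_j^{v_t}$ with $r=r_t$, and such that $z(t+\cdot)$ has slope $\pi\dot z(t)$ on $[0,r_t]$. By countable subadditivity, there is $r_1\in(0,1]$ for which $E_1=\{t\in E:r_t\geq r_1\}$ has outer measure $\mu\in(0,1]$.

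Let $0<\delta\leq r_1$. A maximal subset of $E_1$ with mutual distances at least $\delta$ has at least $\mu/(2\delta)$ points. For each of these points $t$, we follow $z$ up to time $t$ and continue with any of the at least $r_1\delta^{-j}$ curves that the claim provides for $z(t)\in Z_j^{v_t}$. By (E1), the resulting curves lie in $\calE$. They agree with $z$ on $[0,r_1]$ and hence have slope $v$ there.

Two such curves with the same $t$ are $\varepsilon\delta$ apart, in the sense of the claim, somewhere on $[t,t+2j]\subset[0,2j+2]$. Now consider two curves that leave $z$ at times $t$ and $t'\geq t+\delta$, and evaluate them at $t+\delta\leq2$. The image under $\pi$ of the first is within $\varepsilon\delta$ of $\pi z(t)+\delta v_t$. The second still equals $z$, so its image is within $\varepsilon\delta$ of $\pi z(t)+\delta\pi\dot z(t)$. Their distance is therefore at least $3\varepsilon\delta-2\varepsilon\delta=\varepsilon\delta$. This proves the claim for $j+1$ with $r=\mu r_1/2$.

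\emph{Step 3: Construction of $f$.} If some $Z_{d+1}^v$ were nonempty, Step~2 and Proposition~\ref{prop:packing} with $\ell=2d+2$ would give $r\delta^{-d-1}\leq c(\varepsilon\delta)^{-d}$ for all small $\delta>0$, which is impossible. Hence $Z_{d+2}=\emptyset$, and the Borel sets $Y_j=Z_j\setminus Z_{j+1}$, $0\leq j\leq d+1$, partition $\R^{2n}$. Enumerate $\mathbb Q^n$. For $\zeta\in Y_j$, let $f_\varepsilon(\zeta)$ be the first $v$ with $\zeta\in Z_j^v$, and let $f_\varepsilon(\zeta)=0$ if there is none. By Step~1, $f_\varepsilon$ is Borel.

Let $z\in\calE$. Almost every $t$ is a point of differentiability of $z$ and a density point of the set $z^{-1}(Y_j)$ to which it belongs. For such $t$, pick $v\in\mathbb Q^n$ with $\|v-\pi\dot z(t)\|<\varepsilon$. Then $z(t+\cdot)$ is a witness for $z(t)\in Z_j^v$. Since $z(t)\notin Z_{j+1}$, we have $\|f_\varepsilon(z(t))-v\|<6\varepsilon$, and therefore
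\[
\|f_\varepsilon(z(t))-\pi\dot z(t)\|<7\varepsilon\qquad\text{for almost every }t.
\]
It remains to set $f=\lim_{k\to\infty}f_{1/k}$ where this limit exists, and $f=0$ elsewhere.
\end{proof}

To decide what is \emph{not} determined, we need one more observation. On a manifold of dimension zero, ``almost everywhere'' means everywhere.

\begin{lemma}\label{lem:fubini}
Suppose that $Cu$ is determined by state and adjoint through the map $\varphi$. Let $\calM\subset\R^{2n}$ be a smooth embedded submanifold, and let $w:\calM\to\R^m$ be smooth with
\begin{equation}\label{eq:tangent}
w(\zeta)\in\U(B^\top p),\qquad \hat A\zeta+\hat Bw(\zeta)\in T_\zeta\calM
\end{equation}
for all $\zeta=(x,p)\in\calM$. Then $\varphi=Cw$ almost everywhere on $\calM$.
\end{lemma}
\begin{proof}
Let $\Omega\subset\calM$ be the Borel set on which $\varphi\neq Cw$, and let $\zeta_0\in\calM$. The flow $\Phi_t$ of the vector field in \eqref{eq:tangent} is defined for small $|t|$ on an open neighborhood $O\subset\calM$ of $\zeta_0$. Its orbits are extremals with $u=w(z)$, so each spends a null set of times in $\Omega$. By Fubini's theorem, $O\cap\Phi_t^{-1}(\Omega)$ is null for almost every small $t$, and hence so is $\Phi_t(O)\cap\Omega$. For small $t$, the set $\Phi_t(O)$ is a neighborhood of $\zeta_0$. Thus $\Omega$ is locally null.
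\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Consider any system \eqref{eq:pH}, any symmetric $W\geq0$ and any nonempty compact convex set $\U$.
\begin{enumerate}[\upshape(i)]
\item There is a Borel map $\kappa:\R^{2n}\to\U$ with $\kappa(x,p)\in\U(B^\top p)$ such that every extremal satisfies
\begin{equation}\label{eq:main}
u(t)-\kappa(z(t))\in\calN\qquad\text{for almost every }t.
\end{equation}
In particular, if $\calN=\{0\}$, then $u=\kappa(x,Qx+\lambda)$ almost everywhere.
\item Let $0\in\inter\U$ and $C\in\R^{k\times m}$. Then $Cu$ is determined by state and adjoint if and only if $C\calN=\{0\}$. In particular, the whole control is determined if and only if $B$ is injective and $\im B\cap\calV=\{0\}$.
\item If $\U$ is semialgebraic, then $\kappa$ in {\upshape(i)} can be chosen semialgebraic. It is then analytic on each piece of a finite partition of $\R^{2n}$ into analytic submanifolds.
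\end{enumerate}
\end{thm}
\begin{proof}
(i) For $\zeta=(x,p)$, set $b(\zeta)=f(\zeta)-PAx$. By (E2) and Proposition~\ref{prop:velocity}, every extremal satisfies $PBu=b(z)$ almost everywhere. Let $\kappa(\zeta)$ be the element of least norm among the minimizers of $\|PBw-b(\zeta)\|$ over $w\in\U(B^\top p)$. By compactness of $\U$,
\[
\kappa(\zeta)=\lim_{j\to\infty}\lim_{i\to\infty}\ \argmin_{w\in\U}\Big\{i\,p^\top Bw+\|PBw-b(\zeta)\|^2+\tfrac1j\|w\|^2\Big\}.
\]
The unique minimizer on the right is continuous in $(p,b(\zeta))$, so $\kappa$ is Borel. Along an extremal, $u(t)$ lies in $\U(B^\top p(t))$ and gives the value zero. Hence $PB\kappa(z)=b(z)=PBu$ almost everywhere, which is \eqref{eq:main}.

(ii) If $C\calN=\{0\}$, take $\varphi=C\kappa$. Otherwise, choose $\nu\in\calN\cap\inter\U$ with $C\nu\neq0$. Let $\rho>0$ be so small that $w_0(x,0)=Gx$ and $w_1(x,0)=Gx+\nu$ lie in $\U=\U(0)$ on
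\[
\calM=\{(x,0):x\in\calV,\ \|x\|<\rho\}.
\]
As $S\calV=\{0\}$, $(A+BG)\calV\subset\calV$ and $B\nu\in\calV$, both maps satisfy \eqref{eq:tangent}. If $Cu$ were determined, Lemma~\ref{lem:fubini} would give $Cw_0=Cw_1$ almost everywhere on $\calM$, contradicting $C\nu\neq0$.

(iii) We run the constraint algorithm of Dirac and Bergmann, cf.\ \cite{GotaNest78}, using the following standard facts \cite{BochCost98}. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A map with nonempty set values and semialgebraic graph has a semialgebraic selection. The domain of a semialgebraic map splits into finitely many semialgebraic analytic submanifolds on which the map is analytic.

We show by induction on $\dim Z$ that each semialgebraic set $Z\subset\R^{2n}$ carries a semialgebraic selection $\kappa$ of $(x,p)\mapsto\U(B^\top p)$ such that every extremal satisfies \eqref{eq:main} for almost every $t$ with $z(t)\in Z$. For $Z=\emptyset$ there is nothing to prove. After splitting $Z$, we may assume that it is an analytic submanifold. For $\zeta=(x,p)\in Z$, let
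\[
\Psi(\zeta)=\{w\in\U(B^\top p):\hat A\zeta+\hat Bw\in T_\zeta Z\}.
\]
Almost every $t\in z^{-1}(Z)$ is a non-isolated point of this set at which \eqref{eq:OS} holds. At such $t$, we have $\dot z(t)\in T_{z(t)}Z$, i.e., $u(t)\in\Psi(z(t))$.

Let $Z'$ be the semialgebraic set of all $\zeta\in Z$ for which $PB\Psi(\zeta)$ has more than one element. On $Z'$, choose semialgebraic selections $w_0,w_1$ of $\Psi$ with $PBw_0\neq PBw_1$ everywhere. If $\dim Z'=\dim Z$, both are analytic on a nonempty open subset $\calM$ of $Z$. Since $PBu$ is determined by (i), this contradicts Lemma~\ref{lem:fubini}. Thus $\dim Z'<\dim Z$, and the induction hypothesis defines $\kappa$ on $Z'$. On $Z\setminus Z'$, we take a semialgebraic selection of $\Psi$ where $\Psi$ is nonempty, and of $\U(B^\top p)$ elsewhere. The choice $Z=\R^{2n}$ completes the proof.
\end{proof}

Thus, the subspace $\ker RQ\cap\ker W$ in \eqref{eq:old} has to be replaced by its largest controlled invariant subspace $\calV$. Part (iii) covers, e.g., ellipsoids, truncated second-order cones and their intersections with boxes.

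\subsection{An explicit formula}
Differentiating the switching function along \eqref{eq:OS} gives
\begin{equation}\label{eq:sdd}
\dot s=-B^\top(A^\top p+Sx),\qquad \ddot s=a(z)-\Gamma u,
\end{equation}
where
\[
a(z)=B^\top\big((A^\top)^2p+(A^\top S-SA)x\big),\qquad \Gamma=B^\top SB .
\]
On a singular arc of a box, the relevant components of $\ddot s$ vanish. For a curved control set they do not, and we now compute them.

Let $L(\sigma)$ be the linear subspace parallel to the face $\U(\sigma)$, let $\Pi(\sigma)$ be the orthogonal projection onto $L(\sigma)$, and let $\bar w(\sigma)$ be the centroid of $\U(\sigma)$. The centroid lies in the relative interior, so there is $\rho_\sigma>0$ with
\begin{equation}\label{eq:ri}
\min_{w\in\U(\sigma)}\beta^\top(w-\bar w(\sigma))\leq-\rho_\sigma\|\beta\|\qquad\text{for all }\beta\in L(\sigma).
\end{equation}
For $\sigma,\sigma'\in\R^m$ and $h>0$, let $\beta_h$ be the maximizer of least norm of the concave function
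\[
L(\sigma)\ni\beta\mapsto\mm\big(\sigma+h\sigma'+\tfrac{h^2}2\beta\big)-\tfrac{h^2}2\beta^\top\bar w(\sigma).
\]
It exists because, by \eqref{eq:ri}, this function tends to $-\infty$ as $\|\beta\|\to\infty$. This is the auxiliary problem that defines the $\mathcal U$-Lagrangian of Lemar\'echal, Oustry and Sagastiz\'abal \cite{LemaOust00}. We call
\[
\calK(\sigma,\sigma')=\lim_{h\downarrow0}\beta_h
\]
the \emph{curvature term} whenever the limit exists. It depends on the set $\U$, but not on the system.

\begin{lemma}\label{lem:curv}
Let $I$ be a compact interval and $s\in W^{2,\infty}(I;\R^m)$. For almost every $t\in I$, the limit $\calK(s(t),\dot s(t))$ exists and equals $\Pi(s(t))\ddot s(t)$.
\end{lemma}
\begin{proof}
Put $g=\mm\circ s$ and $c=\|\ddot s\|_\infty\max_{w\in\U}\|w\|$. The function $g(t)-\frac c2t^2$ is a minimum of concave functions and hence concave. For $w\in\U(s(\tau))$, the number $\dot s(\tau)^\top w-c\tau$ is one of its supergradients at $\tau$. Supergradients lie between the one-sided derivatives, which are monotone and thus differentiable almost everywhere. Consequently, almost every $t$ satisfies
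\begin{enumerate}[(a)]
\item $\dot s(\tau)^\top w=\dot g(t)+O(|\tau-t|)$ as $\tau\to t$, uniformly in $w\in\U(s(\tau))$.
\end{enumerate}
Moreover, for almost every $t$,
\begin{enumerate}[(a)]\setcounter{enumi}{1}
\item $\dot s$ is differentiable at $t$, and
\item $t$ is a Lebesgue point of $\tau\mapsto\dist(w,\U(s(\tau)))$ for every $w\in\R^m$.
\end{enumerate}
Indeed, the functions in (c) are lower semicontinuous in $\tau$ and $1$-Lipschitz in $w$, so it suffices to consider rational $w$. Fix an interior point $t$ with (a)--(c). We may assume $t=0$, and we write $\mathbb F=\U(s(0))$ and
\[
\gamma_h(w)=\tfrac2{h^2}\big(s(h)^\top w-g(h)\big)\geq0,\qquad w\in\U .
\]

We claim that for each $w\in\mathbb F$ there are $w_h\in\U$ with $w_h\to w$ and $\gamma_h(w_h)\to0$ as $h\downarrow0$. By (c),
\[
\theta_h=\Big(h+\frac1h\int_0^h\dist(w,\U(s(\tau)))\,\mathrm d\tau\Big)^{1/2}\to0 .
\]
Averaging over $[(1-\theta_h)h,h]$, we find a point $\tau$ in this interval and $w_h\in\U(s(\tau))$ with $\|w_h-w\|\leq\theta_h$. Take any $\tilde w\in\U(s(h))$. Using $s(\tau)^\top(w_h-\tilde w)\leq0$ and then (a), we obtain
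\begin{align*}
s(h)^\top(w_h-\tilde w)&\leq(s(h)-s(\tau))^\top(w_h-\tilde w)\\
&=(h-\tau)\big(\dot s(\tau)^\top w_h-\dot s(h)^\top\tilde w\big)+O((h-\tau)^2)=O(\theta_hh^2).
\end{align*}
This proves the claim.

By (b), the concave functions
\[
\psi_h(\beta)=\tfrac2{h^2}\Big[\mm\big(s(0)+h\dot s(0)+\tfrac{h^2}2\beta\big)-g(h)\Big]
\]
satisfy
\[
\psi_h(\beta)=\min_{w\in\U}\big\{\gamma_h(w)+(\beta-\ddot s(0))^\top w\big\}+o(1).
\]
We deduce that $\psi_h(\beta)\to\min_{w\in\mathbb F}(\beta-\ddot s(0))^\top w$. The upper bound follows from the claim. For the lower bound, note that $\gamma_h\geq0$ and that $\gamma_h$ is bounded along minimizers, which therefore accumulate only in $\mathbb F$. The convergence is locally uniform, since the $\psi_h$ have a common Lipschitz constant.

With $\bar w=\bar w(s(0))$ and $\beta_*=\Pi(s(0))\ddot s(0)$, the functions $\psi_h(\beta)-\beta^\top\bar w$ thus converge locally uniformly to
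\[
\min_{w\in\mathbb F}(\beta-\beta_*)^\top(w-\bar w)-\ddot s(0)^\top\bar w .
\]
By \eqref{eq:ri}, $\beta_*$ is the only maximizer of this limit on $L(s(0))$. By concavity, the maximizers $\beta_h$ converge to $\beta_*$.
\end{proof}

\begin{thm}\label{thm:formula}
Let $\U$ be any nonempty compact convex set and let $(z,u)$ be an extremal. For almost every $t$ at which $SB$ is injective on $L(s(t))$, we have
\begin{equation}\label{eq:formula}
u=\bar w+(\Pi\Gamma\Pi)^\dagger\big[a(z)-\Gamma\bar w-\calK(s,\dot s)\big].
\end{equation}
Here $\bar w=\bar w(s)$, $\Pi=\Pi(s)$, the symbol $\dagger$ denotes the Moore--Penrose inverse, and $s$, $\dot s$ are the linear functions of $z$ in \eqref{eq:OS} and \eqref{eq:sdd}. In particular, if $B$ is injective and \eqref{eq:old} holds, then \eqref{eq:formula} holds almost everywhere.
\end{thm}
\begin{proof}
By \eqref{eq:sdd}, $s$ is locally of class $W^{2,\infty}$. Lemma~\ref{lem:curv} yields $\Pi(a(z)-\Gamma u)=\calK(s,\dot s)$ almost everywhere. Since $u-\bar w\in L(s)$, this reads
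\[
\Pi\Gamma\Pi(u-\bar w)=\Pi\big[a(z)-\Gamma\bar w-\calK(s,\dot s)\big].
\]
If $SB$ is injective on $L(s)$, then $\Pi\Gamma\Pi$ is positive definite on $L(s)$, and we can solve for $u-\bar w$.
\end{proof}

We briefly compare \eqref{eq:formula} with the known formula. Always $\Pi(s)s=0$, and for a polytope $\Pi(s)$ takes finitely many values $\Pi_0$. On the set of times where $\Pi(s)=\Pi_0$, the derivatives $\Pi_0\dot s$ and $\Pi_0\ddot s$ therefore vanish almost everywhere, and so does the curvature term. For a box with nonempty interior and $\calI=\{i:s_i(t)=0\}$, we are left with
\[
B_\calI^\top SB_\calI\,u_\calI=a_\calI(z)-B_\calI^\top SB_{\calI^c}\,u_{\calI^c}.
\]
This is the equation behind \cite[Theorem~3.4]{Source}.\footnote{In terms of $\lambda$, we have $a=B^\top\big((QA^2+2A^\top W-2WA)x+(A^\top)^2\lambda\big)$. Some terms containing $W$ are misprinted in the arXiv version of \cite{Source}.}

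\subsection{State feedback}
The adjoint can be eliminated by the standard verification argument for convex problems, cf.\ \cite[Chapter~7]{CannSine04}. Let $V(T,x^0)$ be the optimal value of \eqref{eq:ocp}, and let $\nabla V$ denote its gradient with respect to the state.

\begin{corollary}\label{cor:state}
Assume $\calN=\{0\}$. Then $V$ is continuously differentiable, and \eqref{eq:ocp} has a unique optimal pair $(x^*,u^*)$. With
\[
k(\tau,x)=\kappa\big(x,Qx+\nabla V(\tau,x)\big),
\]
we have $u^*(t)=k(T-t,x^*(t))$ almost everywhere. Moreover, $x^*$ is the only Carath\'eodory solution, and the only Filippov solution, of $\dot x=Ax+Bk(T-t,x)$, $x(0)=x^0$, on $[0,T]$.
\end{corollary}
\begin{proof}
For two optimal extremals, the difference $(\xi,\eta)$ satisfies $\xi(0)=0$ and $\eta(T)=Q\xi(T)$. Integrating \eqref{eq:mono} gives $S\xi\equiv0$. If $\xi$ stays in $\calV_k$, then $A\xi=\dot\xi-B(u-\tilde u)$ stays in $\calV_k+\im B$. Hence $\xi$ stays in $\calV$, and $B(u-\tilde u-G\xi)=\dot\xi-(A+BG)\xi\in\calV$. Thus $u-\tilde u=G\xi$, which forces $\xi\equiv0$ and $u=\tilde u$.

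By \eqref{eq:cost}, $V$ is continuous and $V(\tau,\cdot)+H$ is convex. The optimal control restricted to $[t,T]$ is optimal for the initial state $x^*(t)$. Keeping this control fixed and varying the initial state, we obtain a smooth majorant of $V(T-t,\cdot)+H$ that touches it at $x^*(t)$ with gradient $p(t)$. Therefore $V$ is differentiable in the state and $p(t)=Qx^*(t)+\nabla V(T-t,x^*(t))$. Theorem~\ref{thm:main} now gives the formula for $u^*$.

Gradients of differentiable convex functions converge locally uniformly when the functions converge pointwise to a differentiable limit \cite[Theorem~25.7]{Rock70}. Hence $\nabla V$ is jointly continuous. Dynamic programming over an initial interval of length $h\downarrow0$ shows that the right derivative of $V$ in $\tau$ is
\[
x^\top Wx+\nabla V^\top Ax+\mm\big(B^\top(Qx+\nabla V)\big).
\]
This expression is continuous, so $V$ is of class $C^1$. Along any trajectory with $u\in\U\big(B^\top(Qx+\nabla V(T-t,x))\big)$, it follows that $\frac{\mathrm d}{\mathrm dt}V(T-t,x)=-x^\top Wx-u^\top y$. Such a trajectory is therefore optimal. The face in this condition is convex, contains $k(T-t,x)$ and is upper semicontinuous in $(t,x)$. Hence the condition covers all Carath\'eodory and all Filippov solutions. The latter exist since $k$ is bounded and Borel \cite[\S7]{Fili88}.
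\end{proof}

\section{Active vibration damping of structures}\label{sec:structures}
We illustrate the results by two analytical case studies for the structure \eqref{eq:structure}, where $\Fu$ is assumed injective.

\subsection{Partial damping and coupled actuator limits}
First, suppose that only displacements are penalized, i.e., $W=\operatorname{diag}(0,W_q)$ with $W_q\succ0$. Then \eqref{eq:old} holds only if $DM^{-1}\Fu$ is injective. On the other hand, $q=0$ on $\calV_0+\im B$, and the second block of $Ax$ is $\dot q$. Hence $\calV_1=\{0\}$ and $\calN=\{0\}$. The control is thus determined for every damping matrix, including $D=0$, and for every compact convex $\U$.

Second, let $W=0$ and let $D$ be possibly singular, as in \cite[Example~3.3]{AronMehr24}. For $\omega>0$, we have $S(\omega I-A)^{-1}Bw=0$ if and only if the solution $q$ of $(\omega^2M+\omega D+K)q=\Fu w$ satisfies $Dq=0$. In that case the term $\omega Dq$ drops out. By Subsection~\ref{sub:N} and Theorem~\ref{thm:main}, for $0\in\inter\U$ the control is determined by state and adjoint if and only if
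\[
D(\omega^2M+K)^{-1}\Fu\quad\text{is injective for some }\omega>0 .
\]
For instance, two spring-coupled masses with the actuator at one mass and a damper at the other pass this test, although $DM^{-1}\Fu=0$.

To see the curvature term, take $m=3$ and the truncated cone
\[
\U=\Big\{w\in\R^3:\sqrt{w_1^2+w_2^2}\leq1+w_3\leq2\Big\}.
\]
If $s_3=\sqrt{s_1^2+s_2^2}>0$, then $\U(s)$ is a segment with direction $\nu=(-s_1,-s_2,s_3)^\top/s_3$. Differentiating $s_3^2=s_1^2+s_2^2$ twice, we obtain at almost all such times
\[
\calK(s,\dot s)=\frac{\dot s_1^2+\dot s_2^2-\dot s_3^2}{2s_3}\,\nu .
\]
This is nonzero whenever the vector $(s_1,s_2)$ rotates. In contrast to the case of a box, the singular control is thus nonlinear in state and adjoint.

\subsection{Singular controls without singular arcs}
We now penalize the full energy, $W=Q$, as in the first numerical study of \cite{Source}. Then \eqref{eq:old} holds and $\calN=\{0\}$. Sussmann \cite{Suss86} observed that, for suitable smooth nonlinear systems, optimal controls have no regularity beyond measurability. In the following result, the linear system is fixed and only the control set and the initial state vary.

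\begin{proposition}\label{prop:rough}
Consider \eqref{eq:structure} with injective $\Fu$, $m\geq3$ and $W=Q$. There is $T>0$ with the following property. For every closed set $E\subset[0,T]$ and every measurable $g:[0,T]\to[-1,1]$ vanishing outside $E$, there are $x^0$ and a compact convex $\U$ with $0\in\inter\U$ such that the optimal control of \eqref{eq:ocp} satisfies $u_1^*=g$ almost everywhere, and $\U(s(t))$ has more than one element exactly for $t\in E$.
\end{proposition}
\begin{proof}
Regard $s$ and $\dot s$ as linear functions of $\zeta\in\R^{2n}$. At a point $\zeta=(x,Qx)$, they equal $\Fu^\top\dot q$ and $-\Fu^\top(M^{-1}(D\dot q+Kq)+2\dot q)$. As $\Fu^\top$ is onto, there is such a point $\zeta_*$ with $s=e_2$ and $\dot s=e_3$. On a closed ball $O$ around $\zeta_*$, the $3\times m$ matrix with rows $s^\top,\dot s^\top,e_1^\top$ has a smooth right inverse $\Lambda(\zeta)$. Let
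\[
c_1=3\max_O\|\Lambda\|,\qquad c_2=\max_{\zeta\in O,\,\|w\|\leq c_1}\|a(\zeta)-\Gamma w\|,\qquad \gamma>c_1c_2/2 .
\]
Choose $T\leq\min\{1,1/(2\gamma)\}$ so small that all solutions of $\dot z=\hat Az+\hat Bu$ with $z(T)=\zeta_*$ and $\|u\|\leq c_1$ stay in the interior of $O$ on $[0,T]$. The function $\phi(t)=-1-\gamma(t-T)^2$ satisfies $-2\leq\phi\leq-1$ and $|\dot\phi|\leq1$ on $[0,T]$. Hence the Carath\'eodory equation
\[
\dot z=\hat Az+\hat B\Lambda(z)\big(\phi(t),\dot\phi(t),g(t)\big)^\top,\qquad z(T)=\zeta_*,
\]
has a solution on $[0,T]$ with values in $O$. For $\tau\in[0,T]$ and $|\eta|\leq1$, set
\[
w(\tau,\eta)=\Lambda(z(\tau))\big(\phi(\tau),\dot\phi(\tau),\eta\big)^\top .
\]
This map is continuous, affine in $\eta$ and bounded by $c_1$, and its first component is $\eta$. The function $t\mapsto s(t)^\top w(\tau,\eta)-\phi(t)$ vanishes at $t=\tau$ together with its derivative. Its second derivative is at least $2\gamma-c_1c_2>0$, so it is positive for $t\neq\tau$.

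Let $\U$ be the convex hull of the points $w(\tau,0)$ with $\tau\in[0,T]$, the points $w(\tau,\pm1)$ with $\tau\in E$, and a closed ball around the origin so small that $s(t)^\top w>-1$ on it for all $t$. Then $\U$ is compact and $\mm(s(t))=\phi(t)$. The face $\U(s(t))$ is the point $w(t,0)$ for $t\notin E$, and the segment $w(t,[-1,1])$ for $t\in E$. Thus $z$ and $u(t)=w(t,g(t))$ form an extremal with $p(T)=Qx(T)$. It is optimal for $x^0=x(0)$, and it is the only optimal one by Corollary~\ref{cor:state}.
\end{proof}

If $E$ is a Cantor set of positive measure, the maximum principle leaves the control open on all of $E$, although there is no singular arc. Formula \eqref{eq:formula} nevertheless identifies it. Next, let $E=[0,T]$ and let $g$ be the indicator function of a set such that both the set and its complement meet every subinterval in positive measure. Then, for every $\kappa$ as in Theorem~\ref{thm:main}(i), the function $t\mapsto\kappa(z(t))$ is nowhere continuous. By Baire's theorem, $\kappa$ is not even a pointwise limit of continuous maps. In particular, Theorem~\ref{thm:main}(iii) does not extend to all convex control sets.

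\section{Conclusion and outlook}\label{sec:conclusion}
For linear port-Hamiltonian systems with any compact convex control set, state and adjoint determine the energy-optimal control almost everywhere modulo $\calN$. If the origin is interior to the control set, this is best possible. When $\calN=\{0\}$, the optimal solution is the unique closed-loop trajectory of a time-varying state feedback.

The feedback is given by an explicit formula when $SB$ is injective on the directions of the faces that occur, and by a finite procedure when $\U$ is semialgebraic. In the remaining cases our construction is a countable limit process, and a closed formula is open. Nonlinear structures are a natural next step. Lemma~\ref{lem:curv} does not involve the dynamics, and Proposition~\ref{prop:velocity} applies as soon as a bound as in Proposition~\ref{prop:packing} is available together with (E1) and (E3).

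\end{document}
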